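\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Twins are the only obstruction to estimating additive direct effects under symmetric network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a common model for experiments on networks, the outcome of a unit is the sum of a direct treatment effect and a function of the number of treated neighbors, and both may differ from unit to unit. We determine the networks on which one experiment can learn the average direct effect in this model, assuming only that outcomes are bounded. Call two units twins if they have the same closed neighborhood. A uniformly consistent design and estimator exist if and only if the largest class of twins contains a vanishing fraction of the units. No sparsity, smoothness or random graph assumption is involved. Whenever consistency is possible, it is achieved under a Bernoulli trial by a linear unbiased estimator that is computable in polynomial time, even on networks where the Horvitz--Thompson estimator and all its unbiased stratified versions fail. More precisely, on every network the minimax risk lies between $\rho^3/\log n$ and $\rho^{1-o(1)}$, up to constants, for a combinatorial parameter $\rho$, and neither exponent can be improved. We also characterize consistency when treated units are counted separately by edge type or by distance.\\
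{\bf Keywords}: causal inference, network interference, dense networks, unbiased estimation, minimax risk
\end{abstract}

\section{Introduction}

Experimenters working in schools, villages and online platforms often know who interacts with whom, but know little about how a person responds when others are treated. \citet{SA} organized the assumptions available in this situation into twelve models, and built most of their theory around one of them, called SANIA. It asserts that a unit's own treatment acts additively and that its neighbors matter only through how many of them are treated. The response to that number is left free.

Two questions come before all others for this model. (i) On which networks can the average direct effect be learned from a single experiment? (ii) When it can be learned, which design and estimator should be used? Sussman and Airoldi showed that unbiased estimators exist on every network, and found the best linear one for a given design and prior. Whether any of these estimators is accurate was left open, as was the joint choice of design and estimator. In their simulations on dense graphs, the error of several estimators grew with the number of units.

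We answer the first question completely. Density, large degrees and large cliques do not prevent consistent estimation. The only obstruction is a positive fraction of units with exactly the same closed neighborhood. For the second question, we show that fair coin flips suffice for consistency whenever any design does. The weight given to a unit, however, cannot in general be a function of its own treatment and treated degree. Our weights depend on the treatments of the unit and of at most three companions, chosen using the whole network.

In Section~\ref{sec:back} we review earlier work and fix the framework, and in Section~\ref{sec:main} we state the main results. Section~\ref{sec:lue} introduces the estimators. Section~\ref{sec:lower} gives a lower bound for all designs and estimators, along with examples. In Section~\ref{sec:types} we allow several types of edges, and in Section~\ref{sec:disc} we discuss what remains open. The longer proofs are in the appendices.

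\section{Background}\label{sec:back}

\citet{AS} showed how inverse probability weighting gives unbiased estimates under general exposure models. Additivity enlarges the set of unbiased estimators. \citet{SA} proposed choosing the linear unbiased estimator (LUE) with minimum integrated variance (MIV), an approach extended by \citet{KS}.

Existing guarantees of accuracy that apply to nonlinear responses on general networks are mainly of two kinds. The first kind limits the amount of interference. \citet{SAH} prove consistency when the average unit is interference dependent with $o(n)$ others. The design of \citet{KPDH} has mean square error of order $\lambda_{\max}/n$, where $\lambda_{\max}$ is the largest adjacency eigenvalue. These bounds do not vanish on dense networks. The second kind allows dense networks but restricts the response. \citet{JPV} construct designs for additive models with Lipschitz interference. \citet{LW} and \citet{PW} obtain root-$n$ limit theory for regular functions of the treated fraction, on random graphs and on convergent sequences of networks, respectively.

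The work closest in aim to ours is the minimax theory over all designs and estimators of \citet{KHS} and \citet{KA}. The former treats arbitrary neighborhood interference, and the latter treats general exposure mappings, including counts. In both, the potential outcomes at different exposures may vary independently, and the difficulty comes from exposures that cannot be observed together. Additivity ties these outcomes to each other, so those lower bounds do not apply under SANIA. To our knowledge, no necessary and sufficient condition for consistency was known for this model.

Three of our tools are borrowed. Alternating signs along a cycle is the classical way to preserve the margins of a contingency table \citep{DS}. We cluster units by the region growing method of \citet{AP}. The lower bound follows the pattern of Assouad's method \citep{Tsy}.

\subsection{Potential outcomes framework}

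Let $g$ be a directed network without loops on the units $[n]$. Unit $i$ has neighborhood $N_i=\{j:g_{ji}=1\}$, degree $d_i=|N_i|$ and closed neighborhood $M_i=N_i\cup\{i\}$. For a vector $v$ and a set $A$ we write $v(A)=\sum_{j\in A}v_j$. Under an allocation $\z\in\{0,1\}^n$, the treated degree of $i$ is $d_i^\z=\z(N_i)$. SANIA is the model
\begin{equation}\label{eq:model}
Y_i(\z)=\beta_iz_i+f_i(d_i^\z),
\end{equation}
where the numbers $\beta_i$ and functions $f_i$ are arbitrary. In the notation of \citet{SA}, $f_i=\alpha_i+\Gamma_i$. The estimand is $\bar\beta=n^{-1}\sum_i\beta_i$.

The experimenter knows $g$, draws one allocation from a design $p$, and observes that allocation and the $n$ resulting outcomes. The minimax risk is
\[
R(g)=\inf_{p,\hat\beta}\ \sup_Y\ \Ex(\hat\beta-\bar\beta)^2 .
\]
The infimum is over all designs and all estimators, which need not be linear or unbiased. The supremum is over outcomes of the form \eqref{eq:model} with $|Y_i(\z)|\le1$ for all $i$ and $\z$.

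A LUE is an estimator $\sum_iw_i(\z)Y_i(\z)$ that is unbiased for all outcomes of the form \eqref{eq:model}. Its integrated variance under a prior $\pi$ on the outcomes is $\Ex_\pi\Var(\hat\beta)$. We call $\pi$ \emph{normalized} if $\Ex_\pi Y_i(\z)^2\le1$ for all $i$ and $\z$. This allows any correlation between units, and it includes point masses at bounded outcomes. By \emph{the Bernoulli trial} we mean the design with independent fair coins. The symbol $\lesssim$ hides an absolute constant unless stated otherwise.

\section{Twins and the Minimax Risk}\label{sec:main}

\subsection{Notation}

\begin{definition}[Twins]
For $J\subseteq[n]$, units $i$ and $k$ are \emph{twins modulo $J$} if $M_i\setminus J=M_k\setminus J$. They are \emph{twins} if $M_i=M_k$. Let $\tau(g)$ be the fraction of units in the largest class of twins. Let $b(T,J)$ be the number of twin classes modulo $J$ that meet a set $T$, and define
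\begin{equation}\label{eq:kappa}
\kappa(g)=\max_{\emptyset\ne T\subseteq[n],\ J\subseteq[n]}\frac{|T|}{|J|+b(T,J)},\qquad \rho(g)=\frac{\kappa(g)}n .
\end{equation}
\end{definition}

Thus $1\le\kappa\le n$, and $\kappa$ is large when ignoring a few units collapses many others into a few twin classes. The parameters $\rho$ and $\tau$ vanish together.

\begin{lemma}\label{lem:tau}
For every network, $\tau\le\rho\le2/\log_2(2/\tau)$.
\end{lemma}
\begin{proof}
For the first inequality, take a largest twin class as $T$, with $J=\emptyset$. For the second, let $(T,J)$ attain \eqref{eq:kappa}, and put $b=b(T,J)$, $m=|J|+b$ and $m_0=\log_2(2/\tau)$. A class modulo $J$ is a union of at most $2^{|J|}$ twin classes, so $|T|\le b2^{|J|}\tau n\le2^{m-m_0}n$. Hence $\rho\le\min\{1,2^{m-m_0}\}/m$. This suffices if $m\ge m_0$. Otherwise use $m_0/m\le1+m_0-m\le2\cdot2^{m_0-m}$.
\end{proof}

\subsection{Main results}

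\begin{theorem}\label{thm:main}
For every network $g$ on $n$ units, with $\rho=\rho(g)$,
\begin{equation}\label{eq:main}
\frac{\rho^3}{\min\{1/\rho,\ \log 2n\}}\ \lesssim\ R(g)\ \lesssim\ \rho\cdot16^{\sqrt{\log_2(2/\rho)}} .
\end{equation}
The upper bound is achieved under the Bernoulli trial by a LUE that can be constructed from $g$ in polynomial time, and in which each weight depends on at most four treatments. The integrated variance of this LUE satisfies the same upper bound under every normalized prior.
\end{theorem}

The left side of \eqref{eq:main} is at least $\rho^4$, and the right side is $\rho^{1-o(1)}$ as $\rho\to0$. Combining this with Lemma~\ref{lem:tau} gives the characterization.

\begin{corollary}\label{cor:iff}
For a sequence of networks $g_n$ on $n$ units, the following are equivalent.
\begin{enumerate}
\item Some design and estimator are uniformly consistent, that is, $R(g_n)\to0$.
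\item Some LUE under the Bernoulli trial has integrated variance tending to zero, uniformly over normalized priors.
\item The largest class of twins has $o(n)$ units.
\end{enumerate}
Moreover, $R(g_n)=O(n^{-\epsilon})$ for some $\epsilon>0$ if and only if $\kappa(g_n)=O(n^{1-\epsilon'})$ for some $\epsilon'>0$.
\end{corollary}

\begin{remark}
Two units outside $J$ that are twins modulo $J$ are neighbors of each other. So if $\omega$ is the size of the largest set of mutual neighbors, then $|T|\le|J|+\omega\,b(T,J)$, and $\kappa\le\omega$. For undirected networks $\omega\le\lambda_{\max}+1$. The gap can be large. For a clique in which each member has one private outside neighbor, $\kappa$ is bounded while $\omega=n/2$. On all networks with $\kappa=n^{o(1)}$, Theorem~\ref{thm:main} gives the nearly parametric risk $n^{-1+o(1)}$.\qed
\end{remark}

\section{Linear Unbiased Estimation}\label{sec:lue}

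Throughout this section the design is the Bernoulli trial.

\subsection{Switch estimators}

To isolate $\beta_i$, one compares two allocations that differ in $z_i$ and agree in $d_i^\z$. The Horvitz--Thompson estimator changes $z_i$ alone, which changes the treated degree of every unit that has $i$ as a neighbor. We change a few other treatments at the same time, so as to cancel that disturbance.

\begin{definition}[Switch]
A \emph{switch} for unit $i$ is a vector $v\in\{-1,0,1\}^n$ whose $i$th entry is $1$ and which satisfies $v(N_i)=0$. The units other than $i$ in its support are its \emph{companions}. The switch is \emph{on} under $\z$ if all units with entry $1$ are treated and all units with entry $-1$ are untreated. It is \emph{off} if all of these treatments are reversed.
\end{definition}

Choose a switch $v^i$ for each unit, with support $V_i$. The \emph{switch estimator} is
\[
\hat\beta=\frac1n\sum_iX_i,\qquad X_i=W_iY_i(\z),\qquad W_i=2^{|V_i|}\bigl(\mathbf 1\{v^i\text{ is on}\}-\mathbf 1\{v^i\text{ is off}\}\bigr).
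\]
Taking each $v^i$ to be the coordinate vector $\e_i$ gives the Horvitz--Thompson estimator. Write $\Delta_uf(d)=f(d+u)-f(d)$.

\begin{lemma}\label{lem:cov}
We have $\Ex X_i=\beta_i$ and $\Ex W_i^2=2^{|V_i|+1}$. If $V_i\cap V_k=\emptyset$, then
\begin{equation}\label{eq:cov}
\Cov(X_i,X_k)=\Ex\bigl[\Delta_uf_i(D_i)\,\Delta_{u'}f_k(D_k)\bigr],\qquad u=v^k(N_i),\quad u'=v^i(N_k),
\end{equation}
where $D_i$ and $D_k$ are the treated degrees after both switches are set to off.
\end{lemma}
\begin{proof}
A switch is on with probability $2^{-|V_i|}$ and off with the same probability, which gives $\Ex W_i^2$. Turning it from off to on adds $v^i$ to $\z$ and hence adds $\beta_i$ to $Y_i$. So $X_i$ has mean $\beta_i$ given the treatments outside $V_i$.

Now condition on the treatments outside $V_i\cup V_k$. If the two switches are in states $s,s'\in\{0,1\}$, with $1$ meaning on, then
\[
Y_i=f_i(D_i)+s\beta_i+s'\Delta_uf_i(D_i),\qquad Y_k=f_k(D_k)+s'\beta_k+s\Delta_{u'}f_k(D_k).
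\]
The conditional mean of $X_iX_k$ is $\sum_{s,s'}(-1)^{s+s'}Y_iY_k=\beta_i\beta_k+\Delta_uf_i(D_i)\Delta_{u'}f_k(D_k)$.
\end{proof}

Call $i$ and $k$ \emph{linked} if $v^i(N_k)\ne0$ and $v^k(N_i)\ne0$. The \emph{load} $\lambda$ of a family of switches is the largest number of supports that contain one unit. Let $\delta(i,k)=|M_i\sd M_k|$, which is a pseudometric on the units.

\begin{proposition}\label{prop:var}
If $|V_i|\le4$ for all $i$, then under every normalized prior
\begin{equation}\label{eq:var}
\Ex_\pi\Var(\hat\beta)\lesssim\frac\lambda n+\frac1{n^2}\sum_{\{i,k\}\ \mathrm{linked}}\frac1{1+\delta(i,k)} .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:var}. The next example shows that companions are needed.

\begin{example}[Complete graph plus tails]\label{ex:tails}
Let $n=2m\ge4$. Units $1,\dots,m$ form a clique, and each clique unit $i$ is joined to a tail $i^*$ that has no other neighbor. Take $v^i=\e_i-\e_{i+1}+\e_{i^*}$, with indices modulo $m$, and $v^{i^*}=\e_{i^*}$. The load is $2$. No two tails are linked, and $v^i(N_k)\ne0$ only for $k\in\{i+1,i^*,(i+1)^*\}$. By \eqref{eq:var}, the variance is $O(1/n)$.

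Now take any LUE in which $w_i$ depends only on $(z_i,d_i^\z)$. This includes the Horvitz--Thompson estimator, its unbiased versions stratified by treated degree, and the MIV LUE of \citet{SA} for any prior that is uncorrelated across units. Since $z_i$ is independent of $d_i^\z$, unbiasedness forces $w_i=2(2z_i-1)h_i(d_i^\z)/n$ with $\Ex h_i(d_i^\z)=1$.

Let $\iota=\sqrt{-1}$, and apply this estimator to the complex outcomes $Y_i=\iota^{d_i^\z}$ on the clique and $0$ on the tails. With $Z=z_1+\dots+z_m$ we have $d_i^\z-Z=z_{i^*}-z_i$, so
\[
\Ex[\hat\beta\,\iota^{-Z}]=-\frac{1+\iota}2\,(1-a+a\iota),\qquad a=\frac1m\sum_{i\le m}\Ex[h_i(d_i^\z)z_{i^*}]\in\mathbb R .
\]
The modulus is at least $1/2$, so $\Ex|\hat\beta|^2\ge1/4$. The real and imaginary parts of these outcomes are bounded, satisfy \eqref{eq:model}, and have $\bar\beta=0$. For one of them the variance is at least $1/8$, whatever the value of $n$.\qed
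\end{example}

\subsection{Existence of switches}

By \eqref{eq:var}, we want $v^i$ to sum to zero on the neighborhoods that resemble $N_i$, and we want to avoid companions that are already heavily used. The following lemma shows that a failure to find such a switch determines the neighborhood of $i$ outside the avoided set. This is how twins enter the upper bound. For SANIA we use it with $q=1$ and $N^1=N_i$.

\begin{lemma}\label{lem:cycle}
Let $N^0,\dots,N^q$ be disjoint sets with union $[n]$, and let $i\in N^0$. Let $\mathcal Q$ be a partition of $[n]$ and let $J\subseteq[n]$. At least one of the following holds.
\begin{enumerate}
\item[(a)] Some $v\in\{-1,0,1\}^n$ has $v_i=1$, has at most $2q+2$ nonzero entries, vanishes on $J\setminus\{i\}$, and sums to zero on every $N^a$ and on every cell of $\mathcal Q$.
\item[(b)] For some $A\subseteq[q]$ and some union $U$ of cells of $\mathcal Q$,
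\[
\Bigl(\{i\}\cup\bigcup_{a\in A}N^a\Bigr)\setminus J=U\setminus J .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Form a bipartite multigraph with left nodes $0,\dots,q$ and with the cells of $\mathcal Q$ as right nodes. Each unit $j\in\{i\}\cup([n]\setminus J)$ is an edge, joining the index $a$ with $j\in N^a$ to the cell containing $j$.

Suppose edge $i$ lies on a cycle, where two parallel edges count as a cycle. The cycle has even length at most $2q+2$. Giving its edges alternating signs, starting with $+1$ on $i$, proves (a).

Otherwise delete edge $i$, and consider the component of the cell containing $i$. It does not contain node $0$. Let $A$ be its set of left nodes and $U$ the union of its cells. Then $i\in U$, and a unit $j\notin J\cup\{i\}$ lies in $U$ exactly when it lies in $\bigcup_{a\in A}N^a$. This proves (b).
\end{proof}

Note that (b) remains true when $J$ is enlarged. Appendix~\ref{app:upper} applies the lemma greedily at several scales of $\delta$, and proves the upper bound in Theorem~\ref{thm:main}.

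\section{Limits for All Designs and Estimators}\label{sec:lower}

\subsection{A lower bound}

Within a class of twins, $z_i+d_i^\z$ is the same for every unit. A direct effect can therefore be cancelled by a slope in the response to neighbors. Within a class modulo $J$, the slope leaves a trace through the treatments in $J$. If $J$ is small, that trace can be hidden in the baseline outcomes.

\begin{proposition}\label{prop:lower}
Let $J\subseteq[n]$ and $L=|J|+1$. Put $t(J)=\sum_T(|T|/n)^2$, where the sum is over the twin classes modulo $J$. Then
\[
R(g)\ge\frac{t(J)}{14400\,L^2\min\{L,\,2\log(20n)\}} .
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Taking $J=\emptyset$ gives $R(g)\gtrsim\max\{\tau^2,1/n\}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $(T,J)$ attain \eqref{eq:kappa} and put $b=b(T,J)$. Then $L\le|J|+b=|T|/\kappa\le1/\rho$. By the Cauchy--Schwarz inequality,
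\[
t(J)\ge\frac{|T|^2}{bn^2}=\frac{\rho^2(|J|+b)^2}b\ge\rho^2L\ge\rho^3L^2 .
\]
Now apply Proposition~\ref{prop:lower}.
\end{proof}

\subsection{Examples}

\begin{example}[Adding edges can help]
The network of Example~\ref{ex:tails} has $R(g)$ of order $1/n$. If the edges to the tails are deleted, then $\tau=1/2$ and $R(g)$ is bounded away from zero. In contrast, under arbitrary neighborhood interference the minimax risk cannot decrease when edges are added \citep[Proposition 2.1]{KHS}.\qed
\end{example}

\begin{example}[Logarithmic rates]
Take a clique of $2^h$ units and a set $J$ of $h$ further units with no edges among them. Join each clique unit to a different subset of $J$. No two distinct units are twins, but $t(J)\ge1/4$, so $R(g)\gtrsim(\log n)^{-3}$. On the other hand, Lemma~\ref{lem:tau} and Theorem~\ref{thm:main} give $R(g)\le(\log n)^{-1+o(1)}$ on every network without twins. The worst rate over such networks is therefore logarithmic.\qed
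\end{example}

\begin{example}[Both exponents are sharp]\label{ex:sharp}
For a disjoint union of cliques of size $m$, we have $\rho=t(\emptyset)=m/n$, so $R(g)\gtrsim\rho$. Appendix~\ref{app:sharp} gives networks with $\rho\to0$ on which a correlated design achieves $R(g)\lesssim\rho^3$.\qed
\end{example}

\section{Networks with Several Edge Types}\label{sec:types}

\citet{SA} raise two extensions of their model, namely edges of different types and interference from beyond the immediate neighbors. One model covers both. Let $g_{ji}\in\{0,1,\dots,q\}$ be the type of the edge from $j$ to $i$, where $0$ means no edge and $g_{ii}=0$. Put $N_i^a=\{j:g_{ji}=a\}$, and suppose that
\begin{equation}\label{eq:typed}
Y_i(\z)=\beta_iz_i+f_i\bigl(\z(N_i^1),\dots,\z(N_i^q)\bigr).
\end{equation}
For instance, type $a$ may mean distance $a$ in an underlying network. Let $R_q(g)$ be the minimax risk over outcomes of this form bounded by $1$. For $A\subseteq[q]$, let $g^A$ be the ordinary network with neighborhoods $N_i^A=\bigcup_{a\in A}N_i^a$.

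\begin{theorem}\label{thm:types}
Let $\rho_*=\max_{A\subseteq[q]}\rho(g^A)$. With constants depending only on $q$,
\[
\rho_*^4\lesssim R_q(g)\lesssim\rho_*^{1/(2^{q+1}+8)},
\]
and the upper bound is achieved by a LUE under the Bernoulli trial. Hence, for fixed $q$, $R_q(g_n)\to0$ if and only if $\tau(g_n^A)\to0$ for every $A\subseteq[q]$.
\end{theorem}

The proof is in Appendix~\ref{app:types}. Arbitrary interactions among the $q$ counts thus create no obstruction beyond those already present when the response depends on a single sum of counts.

\section{Discussion}\label{sec:disc}

Under SANIA, the possibility of consistent estimation can be read off the network by sorting the closed neighborhoods. For this purpose nothing is lost by restricting attention to linear unbiased estimators, as \citet{SA} do, or to the Bernoulli trial. In particular, the network is needed only at the analysis stage. Since the MIV LUE is at least as good as the switch estimator under its own prior, Theorem~\ref{thm:main} also bounds its integrated variance for every normalized prior. Example~\ref{ex:tails} shows that choosing an uncorrelated prior for convenience can forfeit uniform consistency.

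The results have limits. The exact rate on a given network is determined only up to a power, and Example~\ref{ex:sharp} shows that a finer answer needs more information than $\rho$. Our constants are large, so in practice one would minimize the right side of \eqref{eq:var} directly. The least favorable responses are not monotone, and under shape or smoothness restrictions the upper bounds remain valid while twins may cease to be an obstruction. Finally, our variance bounds give conservative intervals through Chebyshev's inequality, but we have not studied limiting distributions.

\appendix

\section{Variance of Switch Estimators}\label{app:var}

Let $\mathrm{Bin}(m)$ denote the binomial distribution with $m$ trials and success probability $1/2$. Its mass function $p_m$ is unimodal, with maximum at most $(m+1)^{-1/2}$. Hence
\begin{equation}\label{eq:shift}
\sum_{x\in\mathbb Z}|p_m(x+1)-p_m(x)|\le\frac2{\sqrt{m+1}} .
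\end{equation}
Consider a function, bounded by $1$, of independent $\mathrm{Bin}(m)$ and $\mathrm{Bin}(m')$ variables, and take one difference in each argument. By summation by parts and \eqref{eq:shift}, the mean of the result has absolute value at most
\begin{equation}\label{eq:mixed}
\frac4{\sqrt{(m+1)(m'+1)}}\le\frac2{m+1}+\frac2{m'+1}.
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\xi_0,\xi_1,\xi_2$ be independent with distributions $\mathrm{Bin}(a),\mathrm{Bin}(b),\mathrm{Bin}(c)$. Let $F:\mathbb Z^2\to[-1,1]$, and let $T_1,T_2$ be the unit shifts in its two arguments. Then
\[
\bigl|\Ex\,(T_1-I)(T_2-I)F(\xi_0+\xi_1,\xi_0+\xi_2)\bigr|\le\frac{20}{1+b+c}+\frac4{1+a+\min\{b,c\}} .
\]
\end{lemma}
\begin{proof}
Assume $b\ge c$. Applying \eqref{eq:mixed} to $(\xi_1,\xi_2)$, given $\xi_0$, bounds the left side by $2/(b+1)+2/(c+1)$. Alternatively, put $G=T_1^{-1}F$ and write
\[
(T_1-I)(T_2-I)F=(T_1-I)(T_1T_2-I)G-(T_1-I)^2G .
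\]
For the first term apply \eqref{eq:mixed} to $(\xi_1,\xi_0)$. For the second, split $\xi_1$ into independent $\mathrm{Bin}(\lfloor b/2\rfloor)$ and $\mathrm{Bin}(\lceil b/2\rceil)$ variables, which gives the bound $8/(b+1)$. The better of the two approaches gives at most $10/(b+1)+2/(\max\{a,c\}+1)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
We bound $\sum_{i,k}\Ex_\pi\Cov(X_i,X_k)$. At most $4\lambda n$ ordered pairs have intersecting supports, counting the diagonal. Each contributes at most $32$, because $\Ex_\pi\Ex X_i^2\le\Ex W_i^2\le32$. Pairs that have disjoint supports and are not linked contribute zero, by \eqref{eq:cov}.

For a linked pair with disjoint supports, let $F(x,y)=\Ex_\pi[f_i(x)f_k(y)]$, extended by zero to $\mathbb Z^2$. Each $f_i(x)$ is a potential outcome under control, so $|F|\le1$. Let $a,b,c$ count the units outside $V_i\cup V_k$ in $N_i\cap N_k$, $N_i\setminus N_k$ and $N_k\setminus N_i$. Up to a constant translation, $(D_i,D_k)$ has the distribution in Lemma~\ref{lem:smooth}. Also
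\[
b+c\ge\delta(i,k)-8,\qquad a+b\ge d_i-8,\qquad a+c\ge d_k-8 .
\]
Since $|u|,|u'|\le4$, the operator $(T_1^u-I)(T_2^{u'}-I)$ is a signed sum of at most $16$ translates of $(T_1-I)(T_2-I)$. So \eqref{eq:cov} and Lemma~\ref{lem:smooth} give
\[
|\Ex_\pi\Cov(X_i,X_k)|\lesssim\frac1{1+\delta(i,k)}+\frac1{1+d_i}+\frac1{1+d_k}.
\]
If $k$ is linked to $i$, then $V_k$ meets $N_i$, so there are at most $\lambda d_i$ such $k$. The last two terms therefore sum to $O(\lambda n)$.
\end{proof}

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

Put
\[
\ell=\log_2(2n/\kappa)\ge1,\qquad S=\lceil\sqrt\ell\,\rceil,\qquad K=2^{S+4},\qquad r_s=K^s .
\]
Then $K\ge9S^2\ge9\ell$ and $r_S\ge2^\ell\ge n/\kappa$. Distances and diameters refer to $\delta$.

\subsection{Clustering the units}

\begin{lemma}\label{lem:cluster}
There are partitions $\mathcal P_1,\dots,\mathcal P_S$ of $[n]$, each a coarsening of the one before, and a set $B^+\supseteq B$ for each level $s$ and cluster $B\in\mathcal P_s$, with the following properties.
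\begin{enumerate}
\item $B^+$ has diameter at most $r_{s+1}$, and $|B^+|\le2|B|+\kappa$.
\item If $\delta(i,k)\le r_s$, then for some $B\in\mathcal P_s$ one of $i,k$ lies in $B$ and the other lies in $B^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal P_0$ consist of singletons, and suppose that the blocks of $\mathcal P_{s-1}$ have diameter at most $r_s$. Let $B_0$ be a block not yet removed. Obtain $B_{h+1}$ from $B_h$ by adding every remaining block that has a unit within $r_s$ of a unit of $B_h$. Stop at the first $h$ with $|B_{h+1}|\le2|B_h|+\kappa$. Make $B=B_h$ a cluster of $\mathcal P_s$ with $B^+=B_{h+1}$, remove $B$, and repeat.

Before the stop, $|B_h|+\kappa$ at least doubles at each step. So $2^h\kappa\le2n$, that is, $h\le\ell$. Any two units of $B^+$ are joined by a chain of at most $2h+3$ blocks, with gaps at most $r_s$. The diameter is therefore at most $(4h+5)r_s\le9\ell r_s\le r_{s+1}$. For the second property, take the first removed cluster that contains $i$ or $k$.
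\end{proof}

Choose a unit $c(B)\in B$ as the center of each cluster at each level. For $B\in\mathcal P_s$, consider the clusters containing $B$ at levels $s,\dots,S$. Let $\mathcal Q_B$ be the partition of $[n]$ generated by the closed neighborhoods of their centers. It has at most $2^S$ cells. A switch for $i\in B$ \emph{serves $i$ at level $s$} if it has at most four nonzero entries and sums to zero on every cell of $\mathcal Q_B$.

\subsection{Choosing the switches}

\begin{lemma}\label{lem:serve}
Let $m_s=12\kappa2^Sr_{s+1}$. At each level $s$, all but at most $m_s$ units of each cluster can be served, with no unit used as a companion more than $25\kappa S^2$ times.
\end{lemma}
\begin{proof}
We work in rounds. At the start of a round, call a cluster \emph{crowded} if it has more than $m_s$ unserved units. Let $T$ be the set of unserved units in crowded clusters. The number $b$ of crowded clusters is at most $|T|/m_s$.

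Go through $T$ in any order. At each step, let $J$ be the set of units already used as companions $\lceil24\kappa\rceil$ times in this round. For $i\in T\cap B$, apply Lemma~\ref{lem:cycle} with $q=1$, $N^1=N_i$ and $\mathcal Q=\mathcal Q_B$. If it yields a vector as in (a), that vector serves $i$. Otherwise (b) holds and we say that $i$ fails.

From now on let $J$ be the set at the end of the round. Each switch has at most three companions, so $|J|\le|T|/(8\kappa)$. Every failed unit satisfies (b) with this $J$. There are two cases.

If (b) holds with $A=\emptyset$, then either $i\in J$ or $i$ is the only unit outside $J$ in its cell of $\mathcal Q_B$. There are at most $|J|+b2^S$ such units.

If (b) holds with $A=\{1\}$, then $M_i\setminus J$ is a union of sets $Q\setminus J$ with $Q\in\mathcal Q_B$. The same is true of $M_{c(B)}\setminus J$, and hence of $(M_i\sd M_{c(B)})\setminus J$. This last set has at most $r_{s+1}$ elements. It is therefore contained in
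\[
J_B=\bigcup\{Q\setminus J:\ Q\in\mathcal Q_B,\ |Q\setminus J|\le r_{s+1}\},
\]
and $|J_B|\le2^Sr_{s+1}$. Let $J'$ be the union of $J$ and the sets $J_B$ of the crowded clusters. Each unit in this case is a twin of its center modulo $J'$. By \eqref{eq:kappa}, there are at most $\kappa(|J|+b2^Sr_{s+1}+b)$ such units.

The total number of failures is thus at most $2\kappa|J|+3\kappa b2^Sr_{s+1}\le|T|/2$. The set $T$ of the next round consists of failed units. After $S^2$ rounds it has at most $n2^{-\ell}=\kappa/2<m_s$ elements, so no cluster is crowded. Finally, $\lceil24\kappa\rceil\le25\kappa$.
\end{proof}

Apply Lemma~\ref{lem:serve} separately at each level. Let $v^i$ be the switch from the lowest level at which $i$ is served, and let $v^i=\e_i$ if there is none. The load satisfies $\lambda\le1+25\kappa S^3\lesssim\kappa2^S$. Because the partitions are nested, the definition of $\mathcal Q_B$ gives
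\begin{equation}\label{eq:center}
v^i(M_{c(B)})=0\quad\text{whenever $i\in B\in\mathcal P_s$ is served at level $s$,}
\end{equation}
even if $v^i$ comes from a lower level.

\subsection{Counting linked pairs}

Fix $B\in\mathcal P_s$ and $k\in B^+$. Suppose that $i\in B$ is served at level $s$ and that $v^i(N_k)\ne0$. By \eqref{eq:center}, $V_i$ meets $N_k\sd M_{c(B)}$, a set of at most $r_{s+1}+1$ units. So the number of units of $B$ linked to $k$ is at most
\[
H_s=m_s+\lambda(r_{s+1}+1)\lesssim\kappa2^Sr_{s+1}.
\]
By Lemma~\ref{lem:cluster} and $H_s\ge\kappa$, the number of linked pairs at distance at most $r_s$ is at most
\[
\sum_{B\in\mathcal P_s}(2|B|+\kappa)\min\{|B|,H_s\}\le3nH_s .
\]
Group the pairs by the least $s\ge1$ with $\delta(i,k)\le r_s$, and bound those beyond $r_S$ trivially. This gives
\[
\sum_{\{i,k\}\ \mathrm{linked}}\frac1{1+\delta(i,k)}\le\sum_{s=1}^S\frac{3nH_s}{r_{s-1}}+\frac{n^2}{r_S}\lesssim n\kappa S2^SK^2\lesssim n\kappa16^S .
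\]
Since $S\le\sqrt\ell+1$, Proposition~\ref{prop:var} yields the upper bound in \eqref{eq:main} for every normalized prior, and hence for $R(g)$.

It is not necessary to compute $\kappa$. The argument remains valid with $\lceil\kappa\rceil\le2\kappa$ in its place. Run the construction, with $S^2$ rounds per level, for each of the candidate values $1,\dots,n$, and keep the family that minimizes the right side of \eqref{eq:var}. Each use of Lemma~\ref{lem:cycle} is one graph search, so the total time is polynomial.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Put $\Lambda^2=L\min\{L,2\log(20n)\}\ge L$ and $\gamma=1/(60\Lambda\sqrt L)$. We bound the Bayes risk of a prior that is independent across the twin classes modulo $J$. For a class $T$, draw the following independently:
\begin{itemize}
\item a uniform sign $\theta$;
\item a uniform phase $\phi\in\{0,\dots,2L-1\}$;
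\item a vector $\eta=(\eta_0,(\eta_j)_{j\in J})$ of independent coordinates with density $\psi(x)=\cos^2(\pi x/2)$ on $[-1,1]$, conditioned on the event $\mathcal E$ that $|\sum_{j\in M_i\cap J}\eta_j|\le\Lambda$ for all $i\in T$.
\end{itemize}
If $\Lambda=L$, the event $\mathcal E$ is certain. Otherwise Hoeffding's inequality bounds the probability of its complement by $2n\exp(-\Lambda^2/(2L))=1/10$. For $i\in T$, set
\[
Y_i(\z)=\theta\gamma z_i+\theta\gamma\bigl[(d_i^\z+\phi)\bmod2L\bigr]+\frac{\eta_0}4+\frac1{4\Lambda}\sum_{j\in M_i\cap J}\eta_j .
\]
These outcomes satisfy \eqref{eq:model} with $\beta_i=\theta\gamma$, and $|Y_i(\z)|\le2L\gamma+1/2\le1$.

The allocation is independent of the prior, so we may condition on it. Fix any $\z$, and reveal the phases to the experimenter, which can only lower the Bayes risk. Let $U$ be the common value of $M_i\setminus J$ on $T$, and put $u=(\z(U)+\phi)\bmod2L$. With probability $1/2$ we have $1\le u\le L$. For all $i\in T$,
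\[
d_i^\z-\z(U)=\z(M_i\cap J)-z_i\in[-1,L-1].
\]
So when $1\le u\le L$, the residue in $Y_i$ equals $u+\z(M_i\cap J)-z_i$. The direct effect cancels, leaving
\[
Y_i(\z)=\frac14(\eta_0+4\theta\gamma u)+\frac1{4\Lambda}\sum_{j\in M_i\cap J}(\eta_j+4\theta\gamma\Lambda z_j).
\]
The outcomes in $T$ are then a known function of $\eta+\theta h$, where $h=4\gamma(u,(\Lambda z_j)_{j\in J})$. We have $\|2h\|^2\le64\gamma^2(L^2+\Lambda^2L)\le128/3600$.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and total variation distance is at most $H$. Since $\int((\sqrt\psi)')^2=\pi^2/4$, two translates of $\psi$ at distance $x$ have $H^2\le\pi^2x^2/4$. Without the conditioning on $\mathcal E$, the laws of $\eta+h$ and $\eta-h$ thus have $H^2\le\pi^2\|2h\|^2/4<0.09$. Conditioning moves each law by at most $1/10$ in total variation. Hence, when $1\le u\le L$, the laws $P_+$ and $P_-$ of the outcomes in $T$ given $\theta=\pm1$ are within total variation distance $1/2$.

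The expected posterior variance of $\theta$ is then
\[
\int\frac{2\,dP_+\,dP_-}{dP_++dP_-}\ge\int\min\{dP_+,dP_-\}\ge\frac12 .
\]
Averaged over $\phi$, it is at least $1/4$. The outcomes in each class depend only on the variables drawn for that class, so the signs $\theta_T$ are independent under the posterior. Since $\bar\beta=\gamma\sum_T\theta_T|T|/n$, the Bayes risk is at least $\gamma^2t(J)/4$. This holds for every allocation, and hence for every design.\qed

\section{Networks with Risk of Order at Most $\rho^3$}\label{app:sharp}

Let $L\ge2$ and $m=L^8$. Take $L$ disjoint cliques of $m$ units each, and three rows of $L$ auxiliary units each. Give each clique unit a label $t\in[L]^3$, with all labels equally frequent in each clique. Join a unit with label $t$ to the first $t_a$ units of row $a$, for $a=1,2,3$. Taking the clique units as $T$ and the auxiliary units as $J$ in \eqref{eq:kappa} gives $\rho\ge1/(8L)$.

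Assign the clique units by fair coins. Independently for each row, draw a probability from the $\mathrm{Beta}(2,2)$ distribution, and treat the units of that row independently with that probability. Use $\hat\beta=n^{-1}\sum_{i\in T}X_i$ with $X_i=2(2z_i-1)Y_i$. Its bias is $O(L/n)$.

The proof of \eqref{eq:cov} uses only that the treatments on the two supports are fair coins independent of all the others. So it applies here, and units in different cliques have zero covariance. For distinct $i,k$ in one clique, let $o_i,o_k$ be their numbers of treated auxiliary neighbors, and let $\xi\sim\mathrm{Bin}(m-2)$ count the other treated units of the clique. Then
\begin{align*}
\Cov(X_i,X_k)&=\Ex[\Delta_1f_i(\xi+o_i)\,\Delta_1f_k(\xi+o_k)]\\
&=-\Ex[\Delta_1^2f_i(\xi+o_i-o_k-1)\,f_k(\xi)]+O(L/\sqrt m).
\end{align*}
For the second line, extend the functions by zero, expand $\Delta_1f_k$, and translate $\xi$ by $o_k+1$ and by $o_k$ in the two terms, using \eqref{eq:shift}.

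Let $h$ be the largest coordinate difference between the labels of $i$ and $k$. The variable $o_i-o_k$ is a signed sum of three independent terms, one of which has mass function
\[
\frac{6(y+1)(h+1-y)}{(h+1)(h+2)(h+3)},\qquad y=0,\dots,h.
\]
The absolute second differences of this function on $\mathbb Z$ sum to $24/((h+2)(h+3))$. Summing by parts twice gives $|\Cov(X_i,X_k)|\lesssim(1+h)^{-2}+L^{-3}$.

There are $O((1+h)^2)$ labels at distance $h$ from a given label, so the average covariance within a clique is $O(L^{-2})$. At most a fraction $1/L$ of all pairs share a clique. Hence $R(g)\lesssim L^{-3}+1/n+(L/n)^2\lesssim L^{-3}\lesssim\rho^3$. Finally $\rho\to0$ as $L\to\infty$, because $\rho^4\lesssim R(g)$.

\section{Proof of Theorem~\ref{thm:types}}\label{app:types}

Model \eqref{eq:typed} contains SANIA on each $g^A$, so the lower bound follows from Theorem~\ref{thm:main}. The final equivalence follows from the two bounds and Lemma~\ref{lem:tau}. It remains to prove the upper bound. Constants in this appendix depend only on $q$.

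A switch for $i$ is now required to satisfy $v(N_i^a)=0$ for all $a\in[q]$. Lemma~\ref{lem:cov} holds with the same proof, where $D_i,D_k$ are vectors of counts, $u=(v^k(N_i^a))_{a\in[q]}$ and $u'=(v^i(N_k^a))_{a\in[q]}$. Put $r=\lfloor\rho_*^{-1/(2^q+4)}\rfloor\ge1$. Since $\rho_*\ge1/n$, we have $r^3\le n$.

\subsection{Choosing the switches}

Consider the $2^qn$ sets $N_i^A$, indexed by the pairs $(i,A)$, and measure distance by the size of the symmetric difference. Call $(i,A)$ \emph{heavy} if more than $n/r$ of the indexed sets lie within distance $r$ of $N_i^A$. Among the heavy sets, choose a maximal family of \emph{centers} at mutual distances greater than $2r$. Their balls of radius $r$ are disjoint, so there are at most $2^qr$ centers. Assign each heavy $(i,A)$ a center within distance $2r$.

Let $\mathcal Q_i$ be the partition of $[n]$ generated by the at most $2^q$ centers assigned to $i$. Over all units, only $O(r^{2^q})$ different sets arise as unions of cells of some $\mathcal Q_i$.

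Go through the units once, applying Lemma~\ref{lem:cycle} to $N_i^0,\dots,N_i^q$ and $\mathcal Q_i$. Here $J$ is the set of units already used $\lceil n/r^3\rceil$ times as companions. If the lemma yields a vector as in (a), take it as $v^i$. Otherwise $i$ fails, and we take $v^i=\e_i$. The load is $\lambda\lesssim n/r^3$, and the final $J$ has $O(r^3)$ elements. For each $A$, the units that satisfy (b) with that $A$ meet $O(r^{2^q})$ twin classes of $g^A$ modulo $J$. By \eqref{eq:kappa}, the number of failures is
\[
O\bigl(\rho_*n(r^3+r^{2^q})\bigr)=O(n/r).
\]

\subsection{Exceptional pairs}

Call an ordered pair $(i,k)$ \emph{exceptional} if $V_i\cap V_k\ne\emptyset$, or if there are $A,A'\subseteq[q]$ with
\begin{equation}\label{eq:exc}
|N_i^A\sd N_k^{A'}|\le r\quad\text{and}\quad v^i(N_k^{A'})\ne0 .
\end{equation}
We claim that there are $O(n^2/r)$ exceptional pairs. Intersecting supports account for $O(n\lambda)$ pairs. Pairs in which $i$ fails account for $O(n^2/r)$, and so do pairs satisfying \eqref{eq:exc} with $(i,A)$ not heavy.

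In the remaining case, $v^i$ sums to zero on the center $C$ assigned to $(i,A)$. So $V_i$ meets $N_k^{A'}\sd C$, a set of at most $3r$ units. For each choice of $k$, $A'$ and $C$, there are at most $3r\lambda$ such $i$. The total is $O(nr^2\lambda)=O(n^2/r)$, which proves the claim. Every covariance is bounded by $2^{2q+3}$, so exceptional pairs contribute $O(1/r)$ to $\Var(\hat\beta)$.

\subsection{The remaining pairs}

Fix a pair $(i,k)$ that is not exceptional. Let $\epsilon_1,\dots,\epsilon_q$ be the standard basis of $\mathbb Z^q$, and let $\epsilon_0=0$. Up to a constant,
\[
(D_i,D_k)=\sum_{a,b=0}^q\xi_{ab}\,(\epsilon_a,\epsilon_b),
\]
where the independent binomial variables $\xi_{ab}$ count the treated units of $N_i^a\cap N_k^b$ outside $V_i\cup V_k$. Call $(a,b)$ \emph{thick} if $|N_i^a\cap N_k^b|>r/(q+1)^2$. By \eqref{eq:shift} and $|V_i\cup V_k|\le4q+4$, translation by $(\epsilon_a,\epsilon_b)$ for a thick $(a,b)$ changes the law of $(D_i,D_k)$ by $O(r^{-1/2})$ in total variation.

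We show that $(0,u')$ is a combination of these thick directions with bounded integer coefficients. Form the bipartite graph on two copies of $\{0,\dots,q\}$ whose edges are the thick pairs. We need integer edge weights that sum to $0$ at each left node $a\ne0$ and to $u'_b$ at each right node $b\ne0$.

In each component choose a spanning tree, rooted at a copy of $0$ if the component contains one. Prescribe the sum $0$ at any copy of $0$ that is not a root. Working from the leaves, choose the weights on the tree to give the prescribed sum at every node except the root. These weights are integers bounded by $\|u'\|_1\le2q+2$. No condition is needed at a root that is a copy of $0$.

Consider a component with no copy of $0$, with left nodes $A$ and right nodes $A'$. The set $N_i^A\sd N_k^{A'}$ is a union of sets $N_i^a\cap N_k^b$ for which $(a,b)$ is not thick, so it has at most $r$ elements. Since \eqref{eq:exc} fails, $\sum_{b\in A'}u'_b=v^i(N_k^{A'})=0$. The prescribed sums on the two sides of the component therefore have equal totals, and the condition at the root holds automatically.

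It follows that the laws of $(D_i,D_k+u')$ and $(D_i,D_k)$ are within $O(r^{-1/2})$ in total variation. By \eqref{eq:cov}, $\Cov(X_i,X_k)$ is the difference between the means of the bounded function $(x,y)\mapsto\Delta_uf_i(x)f_k(y)$ under these two laws. It is therefore $O(r^{-1/2})$. Summing over all pairs gives $\Var(\hat\beta)\lesssim r^{-1/2}\lesssim\rho_*^{1/(2^{q+1}+8)}$.\qed

\end{document}
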